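\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}

\title[Elementary operator learning for parabolic PDEs]{An elementary proof of universality in operator learning for parabolic Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

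\begin{document}

\begin{abstract}
Benth, Detering and Galimberti showed that the solution of a backward parabolic Cauchy problem depends continuously on the final datum, the potential and the forcing term, and that Fr\'echet neural networks therefore approximate the solution map on compact sets. We give short proofs of both halves of this result. Universal approximation follows from an explicit weighted average, a geometric series and a staircase. It needs neither measure theory nor the Stone--Weierstrass theorem, and treats Banach-valued maps directly. Continuity follows from one barrier argument, without stochastic analysis, and comes with a Lipschitz bound.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives an elementary proof of the main result of \citet{BDG24}: the solution map $(\phi,c,f)\mapsto u(\cdot,t)$ of a backward parabolic Cauchy problem is continuous on a product of Sobolev spaces, and infinite dimensional neural networks approximate it uniformly on compact sets. The result has two halves. One is a universal approximation theorem, their Theorem 2.2, which they quote from \citet{BDG23}. The other is the continuity statement, their Proposition 3.4, with its variant for unbounded final data in Proposition 3.8. We prove both under the original hypotheses.

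The proof of the approximation theorem in \citet{BDG23} follows the duality method of \citet{Cyb}. It represents a functional annihilating all networks by a measure, shows that this measure vanishes on half-spaces, and deduces that it is zero. Banach-valued maps are treated afterwards. The simplest proof we know, and the closest to ours, is due to \citet{BX}; see also \citet{Ism} for scalar activation functions. It restricts the activation function to a line and then uses three density theorems: a univariate one to reach the exponential function, the Stone--Weierstrass theorem to reach $C(\K)$, and the density of $C(\K)\otimes\Y$ in $C(\K;\Y)$. That argument covers all non-polynomial activation functions, which is more than is at issue here. For scalar activation functions, \citet{BG} combine duality with Stone--Weierstrass, and \citet{Son} use a ridgelet transform on Hilbert space. The elementary proof of \citet{Mon} concerns networks on $\R^n$ with three hidden layers.

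Our proof invokes no density theorem. We approximate the target by an average of finitely many of its values, with normalised Gaussian weights. The quadratic terms cancel in the normalisation, so each weight is a quotient of sums of exponentials of linear functionals. A geometric series removes the denominator. This one computation replaces both the Stone--Weierstrass theorem and the passage from scalar to vector values. It also yields networks that involve only finitely many basis coefficients, for which \citet{BDG24} quote a further result with an additional Lipschitz hypothesis.

For continuity, \citet{BDG24} introduce the associated stochastic differential equation and pass to the limit in each factor of the Feynman--Kac formula. We subtract the two equations and apply a maximum principle, which we prove in a few lines. The same inequality handles bounded and polynomially growing data, so no moment estimates are needed.

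The individual devices are old, and our contribution is their combination. We take the restriction to a line from \citet{BX}. Exponentials are a classical tool for ridge functions (see \citet{DS}), staircases of sigmoids appear in \citet{HSW}, and normalised averages go back to \citet{Nad} and \citet{She}. The cancellation of the quadratic term is familiar from linear discriminant analysis. Barrier arguments for the Cauchy problem are textbook material (see \citet[Ch.~2]{Fri64}).

Beyond calculus and compactness, we use the Hahn--Banach theorem and the two facts needed to define the solution map: the Sobolev embedding and the existence of classical solutions. Section \ref{sec:nn} proves the approximation theorem. Section \ref{sec:pde} proves continuity and arrives at the main result, Theorem \ref{thm:main}. A last subsection, on which that theorem does not depend, recovers the spatial H\"older estimates of \citet{BDG24}.

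\section{A direct construction of neural networks in infinite dimensions}
\label{sec:nn}

Let $\X$ and $\Y\neq\{0\}$ be real Banach spaces, let $\X'$ be the dual of $\X$, and let $\sigma:\X\to\X$ be continuous. A real-valued \emph{network} is a finite sum of \emph{neurons}
\[
\xi\mapsto\ell(\sigma(A\xi+\beta)),\qquad \ell\in\X',\quad A\in\mathcal L(\X),\quad \beta\in\X.
\]
The networks form a vector space. The following condition is from \citet[Def.~2.6]{BDG23}.

\begin{definition}
We call $\sigma$ \emph{separating} if there are $\psi\in\X'\setminus\{0\}$ and $\nu_+,\nu_-,\nu_0\in\X$, with $\nu_+\notin\Span\{\nu_0,\nu_-\}$ or $\nu_-\notin\Span\{\nu_0,\nu_+\}$, such that, as $r\to+\infty$, $\sigma(r\xi)$ tends to $\nu_+$, $\nu_-$ or $\nu_0$ according as $\psi(\xi)$ is positive, negative or zero.
\end{definition}

The next statement is Theorem 2.2 of \citet{BDG24}, without its assumption that $\sigma$ is bounded.

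\begin{theorem}\label{thm:uat}
Let $\sigma$ be continuous and separating, $\K\subset\X$ compact, $F:\K\to\Y$ continuous and $\eps>0$. Then there are linearly independent unit vectors $\mu_1,\dots,\mu_d\in\Y$ and networks $\mathcal N^{(1)},\dots,\mathcal N^{(d)}$ with
\begin{equation}\label{eq:uat}
\sup_{\xi\in\K}\Big\lVert F(\xi)-\sum_{i=1}^d\mathcal N^{(i)}(\xi)\mu_i\Big\rVert<\eps.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $F$ is close to a weighted average of its values.} The set
\[
D=\{\xi-\xi':\ \xi,\xi'\in\K,\ \norm{F(\xi)-F(\xi')}\ge\eps/2\}
\]
is compact and does not contain $0$. Since $\X'$ separates points, finitely many open half-spaces $\{g_j>2\}$, $g_j\in\X'$, cover $D$. Thus the linear map $P=(g_1,\dots,g_N):\X\to\R^N$ has Euclidean length $\abs{P\xi}>2$ for $\xi\in D$. Choose $\xi_1,\dots,\xi_q\in\K$ such that the unit balls around the points $P\xi_i$ cover $P(\K)$. For $k>0$ put
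\[
\pi_i(\xi)=\frac{e^{-k\abs{P\xi-P\xi_i}^2}}{\sum_{j=1}^q e^{-k\abs{P\xi-P\xi_j}^2}},\qquad \xi\in\K.
\]
These weights are positive and sum to $1$. The denominator is at least $e^{-k}$, and the numerator is at most $e^{-4k}$ whenever $\norm{F(\xi)-F(\xi_i)}\ge\eps/2$. Hence, for a sufficiently large $k$ which we now fix,
\begin{equation}\label{eq:average}
\sup_{\xi\in\K}\Big\lVert F(\xi)-\sum_{i=1}^q\pi_i(\xi)F(\xi_i)\Big\rVert
\le\frac\eps2+2qe^{-3k}\max_\K\norm F<\eps.
\end{equation}

\emph{Step 2: each weight is a uniform limit of exponential sums.} The space $E=\Span\{e^g:g\in\X'\}$ contains the constants and is closed under products. Cancelling $e^{-k\abs{P\xi}^2}$ gives $\pi_i=w_i/S$, where
\[
w_i(\xi)=e^{-k\abs{P\xi_i}^2}e^{2kP\xi_i\cdot P\xi}\qquad\text{and}\qquad S=w_1+\dots+w_q
\]
are positive elements of $E$. With $\tau=1/\max_\K S$, the series
\[
\pi_i=\sum_{j=0}^\infty\tau w_i(1-\tau S)^j
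\]
converges uniformly on $\K$, and its terms lie in $E$.

\emph{Step 3: each exponential is a uniform limit of networks.} Replacing $\psi$ by $-\psi$ if necessary, assume $\nu_+\notin\Span\{\nu_0,\nu_-\}$. Choose $\ell\in\X'$ with $\ell(\nu_+)=1$ and $\ell(\nu_-)=0$, and $\zeta\in\X$ with $\psi(\zeta)>0$. The continuous function $s(r)=\ell(\sigma(r\zeta))$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, so it is bounded. For $g\in\X'$ and $\kappa,\theta\in\R$, the function $s(\kappa(g-\theta))$ is the neuron with $A\xi=\kappa g(\xi)\zeta$ and $\beta=-\kappa\theta\zeta$.

Given $g\in\X'$ and $\eta>0$, take $J$ with $e^g\le J\eta$ on $\K$, and set $\theta_j=\log(j\eta)$ for $1\le j\le J$. Counting the multiples of $\eta$ below $e^g$ gives
\[
\Big\lvert e^g-\eta\sum_{j=1}^J\mathbf 1_{\{g>\theta_j\}}\Big\rvert\le\eta\quad\text{on }\K.
\]
Choose $\Delta>0$ so that the intervals $(\theta_j-\Delta,\theta_j+\Delta)$ are disjoint, and then $\kappa$ so that $\abs{s(\kappa r)-\mathbf 1_{\{r>0\}}}\le1/J$ for $\abs r\ge\Delta$. Each value $g(\xi)$ lies in at most one of these intervals. Therefore
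\[
\Big\lvert e^g-\eta\sum_{j=1}^Js(\kappa(g-\theta_j))\Big\rvert\le(3+\norm s_\infty)\,\eta\quad\text{on }\K,
\]
and $\eta$ is arbitrary.

By Steps 2 and 3, we can replace the $\pi_i$ in \eqref{eq:average} by networks and keep the error below $\eps$. Expanding the vectors $F(\xi_i)$ in a normalised basis of a nonzero finite dimensional subspace containing them gives \eqref{eq:uat}.
\end{proof}

\begin{remark}
The norm of $\X$ was never used, so the proof also applies to real Fr\'echet spaces.

Suppose that $\X$ has a Schauder basis, with partial sum projections $\Pi_M$. The coordinate functionals separate points, so $g_1,\dots,g_N$ and $\ell$ can be taken in their linear span. The vector $\zeta$ can be taken to be a basis vector or its negative. Step 3 is needed only for $g\in\Span\{g_1,\dots,g_N\}$. For large $M$, every neuron used then satisfies $\ell\circ\Pi_M=\ell$, $\Pi_MA\Pi_M=A$ and $\Pi_M\beta=\beta$. Our networks are thus already of the finite dimensional form implemented in \citet{BDG24}, and $\sigma$ need not be Lipschitz for this.
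\end{remark}

\section{A continuity analysis by the maximum principle}
\label{sec:pde}

We first recall the Cauchy problem and prove a weighted maximum principle. We then deduce the main theorem, and finally consider the dependence on the evaluation point.

\subsection{The Cauchy problem and a weighted bound}

For $0<T<\infty$ consider
\begin{equation}\label{eq:cauchy}
(\partial_t+L_c)u=f\quad\text{in }\R^n\times[0,T),\qquad u(\cdot,T)=\phi,
\end{equation}
where
\[
L_cu=\tfrac12\tr\big(a(x,t)D^2u\big)+b(x,t)\cdot\nabla u+c(x)u.
\]
Only the symmetric part of $a$ matters, so we take $a$ symmetric. The coefficients $a$ and $b$ are fixed, and all constants may depend on them and on $n$ and $T$.

\begin{assumption}\label{ass}
We have $a\ge\delta I$ for some $\delta>0$. The functions $a$ and $b$ are bounded, and Lipschitz on compact subsets of $\R^n\times[0,T]$. The function $a$ is H\"older continuous in $x$, uniformly on $\R^n\times[0,T]$.
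\end{assumption}

Let $\mathcal U$ be the space of continuous functions on $\R^n\times[0,T]$ that are $C^2$ in $x$ and $C^1$ in $t$ for $t<T$, and grow at most polynomially in $x$, uniformly in $t$. Suppose that $c$ and $f$ are bounded and H\"older continuous on $\R^n$, and that $\phi$ is continuous with polynomial growth. Then, under Assumption \ref{ass}, problem \eqref{eq:cauchy} has a unique solution $u\in\mathcal U$ \citep[Thm.~5.3, p.~148]{Fri75}. We take no estimate or representation formula from this result.

For $\gamma\ge0$ write $\rho_\gamma(x)=(1+\abs x^2)^{\gamma/2}$ and $\norm v_{(\gamma)}=\sup\,\abs v/\rho_\gamma$, the supremum being over the domain of $v$. In particular $\norm v_{(0)}=\norm v_\infty$.

\begin{lemma}\label{lem:max}
For $\gamma,M\ge0$ there is $C=C(\gamma,M)$ such that, whenever $\norm c_\infty\le M$ and $w\in\mathcal U$,
\[
\norm w_{(\gamma)}\le C\big(\norm{w(\cdot,T)}_{(\gamma)}+\norm{(\partial_t+L_c)w}_{(\gamma)}\big).
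\]
\end{lemma}

\begin{proof}
Let $\eps$ be the sum in parentheses, which we may assume finite. For each $q\ge0$, the first and second derivatives of $\rho_q$ are bounded by a multiple of $\rho_q$. Hence $L_c\rho_q\le(k_q-1)\rho_q$ for some $k_q=k_q(M)\ge1$, and $B_q=e^{k_q(T-t)}\rho_q$ satisfies
\[
(\partial_t+L_c)B_q\le-\rho_q.
\]
Choose $q$ so that $w/\rho_q\to0$ as $\abs x\to\infty$, uniformly in $t$.

Suppose that $w>\eps B_\gamma$ somewhere. Then $(w-\eps B_\gamma)/B_q$ attains a positive maximum $\theta$, necessarily at a point with $t<T$. The nonpositive function $z=w-\eps B_\gamma-\theta B_q$ vanishes at that point, so there $\nabla z=0$, $D^2z\le0$ and $\partial_tz\le0$. This gives the contradiction
\[
0\ge(\partial_t+L_c)z\ge-\eps\rho_\gamma+\eps\rho_\gamma+\theta\rho_q>0.
\]
Thus $w\le\eps B_\gamma$, and likewise $-w\le\eps B_\gamma$. Take $C=e^{k_\gamma T}$.
\end{proof}

\subsection{Continuity and approximation of the solution maps}

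Let $m\in\mathbb N$ and $1\le p<\infty$ with $mp>n$. By the Sobolev embedding theorem \citep{AF}, $W^{m,p}=W^{m,p}(\R^n)$ embeds continuously in the space of bounded $\lambda$-H\"older functions for some $\lambda\in(0,1]$. We fix any such $\lambda$. Put $\X=(W^{m,p})^3$ and, for $0\le t<T$, define
\[
F^t(\phi,c,f)=u(\cdot,t),\qquad(\phi,c,f)\in\X,
\]
where $u$ solves \eqref{eq:cauchy}. For a compact set $K\subset\R^n$ and a fixed continuous $\phi$ of polynomial growth, define also
\[
F^{t,K,\phi}(c)=u(\cdot,t)|_K,\qquad c\in W^{m,p},
\]
where now $f=0$. We write $BC(\R^n)$ for the bounded continuous functions with the supremum norm.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the maps
\[
F^t:\X\to BC(\R^n)\qquad\text{and}\qquad F^{t,K,\phi}:W^{m,p}\to C(K)
\]
are Lipschitz on bounded sets, uniformly in $t$. For every continuous separating activation function on its domain, each map can be approximated to any accuracy on any compact set by networks, in the sense of \eqref{eq:uat}.
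\end{theorem}

\begin{proof}
Let $u$ and $\tilde u$ solve \eqref{eq:cauchy} with data $(\phi,c,f)$ and $(\tilde\phi,\tilde c,\tilde f)$, where $\norm c_\infty,\norm{\tilde c}_\infty\le M$. Then
\[
(\partial_t+L_c)(u-\tilde u)=f-\tilde f-(c-\tilde c)\tilde u.
\]
Lemma \ref{lem:max}, applied to $\tilde u$ and to $u-\tilde u$, yields
\begin{align}
\norm{\tilde u}_{(\gamma)}&\le C\big(\norm{\tilde\phi}_{(\gamma)}+\norm{\tilde f}_{(\gamma)}\big),\label{eq:bound}\\
\norm{u-\tilde u}_{(\gamma)}&\le C\big(\norm{\phi-\tilde\phi}_{(\gamma)}+\norm{f-\tilde f}_{(\gamma)}+\norm{c-\tilde c}_\infty\norm{\tilde u}_{(\gamma)}\big).\notag
\end{align}
The $W^{m,p}$ norm controls the supremum norm. Taking $\gamma=0$ therefore shows that $F^t$ maps into $BC(\R^n)$ and is Lipschitz on bounded sets. For $F^{t,K,\phi}$, take $\tilde\phi=\phi$, $\tilde f=f=0$ and any $\gamma$ with $\norm\phi_{(\gamma)}<\infty$, and note that $\rho_\gamma$ is bounded on $K$. Theorem \ref{thm:uat} gives the approximation.
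\end{proof}

\subsection{Dependence on the evaluation point}

The proof of the main result is complete. \citet{BDG24} supplement it with H\"older estimates in $x$, derived from a stability estimate for the stochastic flow. For completeness we show that these need no probability either. The argument is the doubling of variables of \citet{IL}, and we claim no novelty for it; see \citet{PP} for much more general parabolic results. Since our solutions are classical, the second derivative test suffices.

\begin{proposition}\label{prop:holder}
For $0<\alpha\le1$ and $R>0$ there is a constant $\Gamma$ with the following property. Suppose that $u\in\mathcal U$ satisfies
\[
\abs{u(x,t)}\le M,\qquad\abs{(\partial_t+L_0)u(x,t)}\le M,\qquad\abs{u(x,T)-u(y,T)}\le M\abs{x-y}^\alpha
\]
for $\abs x,\abs y\le R+2$ and $0\le t<T$. Then $\abs{u(x,t)-u(y,t)}\le\Gamma M\abs{x-y}^\alpha$ for $\abs x,\abs y\le R$ and $0\le t\le T$.
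\end{proposition}

\begin{proof}
We may take $M=1$. Let $h(r)=2r^\alpha-r^{3/2}$, so that $h''<0$ and $h''(r)/h'(r)\to-\infty$ as $r\downarrow0$. Let $r_0\le1$ be small enough that $h(r)\ge r^\alpha$ and $h'(r)\ge1$ on $(0,r_0]$, and put $\Lambda=2r_0^{-\alpha}$. For $\abs{x_0}\le R$ consider
\[
\Phi(x,y,t)=u(x,t)-u(y,t)-\Lambda h(\abs{x-y})-2\abs{x-x_0}^2
\]
on the compact set where $\abs{x-x_0}\le1$, $\abs{x-y}\le r_0$ and $0\le t\le T$. We have $\Phi\le0$ whenever $x=y$, $\abs{x-y}=r_0$, $\abs{x-x_0}=1$ or $t=T$. Below, $C$ denotes constants independent of $u$, $x_0$ and $r_0$.

Suppose that $\Phi$ has a positive maximum at $(x,y,t)$. Omitting $t$ from the notation, set
\[
r=\abs{x-y},\quad e=\frac{x-y}r,\quad G=\Lambda h'(r)\ge1,\quad X=D^2u(x)-4I,\quad Y=D^2u(y).
\]
The first order conditions are $\nabla u(y)=Ge$, $\nabla u(x)=Ge+4(x-x_0)$ and $\partial_tu(x)\le\partial_tu(y)$. Subtracting the values of $(\partial_t+L_0)u$ at $x$ and $y$ therefore gives
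\begin{equation}\label{eq:lower}
\tr\big(a(x)X-a(y)Y\big)\ge-CG.
\end{equation}
The second order condition says that, for all $v,v'\in\R^n$,
\begin{equation}\label{eq:second}
Xv\cdot v-Yv'\cdot v'\le H(v-v')\cdot(v-v'),\qquad H=\Lambda h''(r)\,e\otimes e+\frac Gr(I-e\otimes e).
\end{equation}
Take $v=-v'=e$, and then let $v=v'$ run through an orthonormal basis of $e^\perp$. Summing gives
\[
\tr(X-Y)\le4\Lambda h''(r).
\]
Next write $a=\frac\delta2I+Q^2$ with $Q$ symmetric and positive definite. The square root is smooth on positive definite matrices, so $Q$ is Lipschitz on compact sets. Sum \eqref{eq:second} over corresponding columns $v$ of $Q(x)$ and $v'$ of $Q(y)$. Since $H\le(G/r)I$, we get
\[
\tr\big(Q(x)^2X-Q(y)^2Y\big)\le\frac Gr\,Cr^2\le CG.
\]
Together with \eqref{eq:lower}, these two bounds give $2\delta\Lambda h''(r)\ge-CG$, that is, $h''(r)/h'(r)\ge-C/(2\delta)$. This is impossible once $r_0$ is small enough.

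For such $r_0$ we have $\Phi\le0$. Setting $x=x_0$ yields $u(x_0,t)-u(y,t)\le2\Lambda\abs{x_0-y}^\alpha$ for $\abs{x_0-y}\le r_0$. For the remaining $y$ with $\abs y\le R$, the same bound follows from $\abs u\le1$. By symmetry, $\Gamma=2\Lambda$ works.
\end{proof}

\begin{corollary}\label{cor:holder}
The following hold uniformly in $t\in[0,T)$.
\begin{enumerate}
\item[(i)] For $\K\subset\X$ bounded and $R>0$, there is $\Gamma>0$ with
\[
\abs{F^t(\xi)(x)-F^t(\xi)(y)}\le\Gamma\abs{x-y}^\lambda,\qquad\xi\in\K,\quad\abs x,\abs y\le R.
\]
\item[(ii)] If $\phi$ is $\tilde\lambda$-H\"older with $0<\tilde\lambda\le1$, and $\K\subset W^{m,p}$ is bounded, there is $\Gamma>0$ with
\[
\abs{F^{t,K,\phi}(c)(x)-F^{t,K,\phi}(c)(y)}\le\Gamma\abs{x-y}^{\tilde\lambda},\qquad c\in\K,\quad x,y\in K.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:bound}, both $u$ and $(\partial_t+L_0)u=f-cu$ are bounded on each ball, uniformly in $t$ and over $\K$. The H\"older constants of the final data are uniformly bounded as well. Apply Proposition \ref{prop:holder} with $\alpha=\lambda$ or $\alpha=\tilde\lambda$.
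\end{proof}

These are the estimates in Propositions 3.5 and 3.8 of \citet{BDG24}. The potential enters only through $\norm c_\infty$, so (ii) requires no relation between $\tilde\lambda$ and $\lambda$. By the triangle inequality, a network that approximates the solution at $x$ within $\eps$ on $\K$ also approximates it at $y$ within $\eps+\Gamma\abs{x-y}^\alpha$, for $x$, $y$ and $\alpha$ as above. This recovers their Corollaries 3.7 and 3.9.

\end{document}
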